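# The Exact Almost Sure Convergence Rate of the Length-Changeable Incremental Extreme Learning Machine

Claude

*Autonomous unpublished manuscript*

**Abstract** The length-changeable incremental extreme learning machine (LCI-ELM) of Wu, Liu and Jiang grows a network by adding random hidden nodes and rescaling the existing network as a whole. Its universal approximation theorem states that the error tends to zero, but gives no rate. We determine the rate together with its constant. For arbitrary hidden nodes and a target of finite representation cost $K$ that is not aligned with a single node, the squared error with $L$ nodes is at most $(K/2+o(1))/L$ with probability 1. The factor $1/2$ is optimal. If the leverage scores of the nodes grow regularly with exponent $\gamma$, the squared error is asymptotically equal to $\gamma K/(2L)$ with probability 1. For hard-limit and rectified power nodes of degree $\kappa$ in dimension $d$, this holds with $\gamma=d/(d+2\kappa+1)$ for every non-polynomial target in $H^{(d+2\kappa+1)/2}$. In particular, further smoothness of the target does not improve the rate.

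**Keywords** incremental extreme learning machine, random hidden node, universal approximation, exact convergence rate, leverage score

## 1 Introduction

A single-hidden-layer feed-forward network with $L$ hidden nodes computes a linear combination of functions $G_{\omega_1},\dots,G_{\omega_L}$ on an input set $X\subset\mathbb R^d$. The usual choices, with $\omega=(a,b)$, are additive nodes $\sigma(a\cdot x+b)$ and radial basis function nodes $\sigma(\|x-a\|/b)$. An extreme learning machine draws the parameters $\omega_j$ at random and trains only the output weights.

Incremental versions build the network in steps. I-ELM [2] adds one node at a time and freezes the earlier weights. CI-ELM [3] also rescales the earlier weights. LCI-ELM, proposed by Wu, Liu and Jiang [1], adds a block of nodes and optimizes their weights jointly with one common factor for the old network. Theorem 1 of [1] asserts that the residual $e_n$ tends to zero in $L^2(X)$ with probability 1 for every continuous target. Its proof extracts a norm-convergent subsequence from a bounded sequence, which is not justified in $L^2(X)$.

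The closest quantitative result is due to Griebel and Oswald [4, Theorem 3]. For a related iteration with prescribed rescaling factors, they prove convergence for every target in the closed span of the nodes, and the bound
$$\mathbb E\|e_n\|^2\le K_0/(n+1),\qquad K_0=\min\{\mathbb E\phi^2: f=\mathbb E[\phi\,G/\|G\|]\}.$$
Their one-step estimate also applies to LCI-ELM. The update of LCI-ELM is a random counterpart of greedy approximation with free relaxation or rescaling [5-6]. For the linear iteration without rescaling, Berthier, Bach and Gaillard [7] give nearly matching exponents in expectation, and show that irregular features limit the rate. None of these results identifies the error of LCI-ELM for a given target along a given run.

We do so in terms of a cost $K\le K_0$ defined in Section 2. For block sizes that eventually equal 1, as in the algorithm of [1], and under the conditions stated there, we prove the following with probability 1.

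1) For every activation function and sampling law, $\limsup n\|e_n\|^2\le K/2$. No smaller universal factor is possible (Theorem 1).

2) If the leverage scores have exponent $\gamma$, then $n\|e_n\|^2\to\gamma K/2$ (Theorem 2).

3) For hard-limit, ReLU and related nodes of degree $\kappa$, the exponent is $d/(d+2\kappa+1)$ (Theorem 3).

The main step is a change of variables that turns LCI-ELM into a perturbed Kaczmarz iteration (see [8] for that iteration in Hilbert space). We borrow the use of inverse covariance norms from [7], and the use of generating functions and Tauberian theorems from analyses of stochastic gradient descent such as [9]. Leverage scores of random features were studied by Bach [10]. Related asymptotics appear in [11] for translation-invariant kernels and in [12] for neural features in one dimension.

Section 2 gives the change of variables. Section 3 proves the general bound and Section 4 the exact rate. Section 5 treats concrete hidden nodes, and Section 6 concludes.

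## 2 LCI-ELM and Its Projective Form

Let $H=L^2(X)$. Sections 2–4 apply to any real separable Hilbert space. The node parameters are independent copies of $\omega$, and $G=G_\omega\in H$ is measurable.

**Definition 1.** *Fix block sizes $t_n\ge1$ and let $S_n=t_1+\dots+t_n$. LCI-ELM starts from $f_0=0$. At step $n$ it draws $t_n$ new nodes, and $f_n$ is the orthogonal projection of the target $f\ne0$ onto the span of $f_{n-1}$ and these nodes. We write $e_n=f-f_n$ and $\varepsilon_n=\|e_n\|^2$.*

The sequence $\varepsilon_n$ is nonincreasing, and $e_n\perp f_n$ gives
$$\varepsilon_n=\langle e_n,f\rangle. \tag{1}$$

**Definition 2.** *Let $Q$ be the orthogonal projection onto $f^\perp$ and let $g=G/\|QG\|$. The representation cost of $f$ is*
$$K=\min\{\mathbb E\phi(\omega)^2: f=\mathbb E[\phi g]\}.$$

We use three conditions.

- **(A1)** For some $c>0$, $\|QG\|\ge c\|G\|>0$ almost surely.
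- **(A2)** $K<\infty$.
- **(A3)** $t_n=1$ for all large $n$.

Condition (A1) says that the target is not a limit of multiples of single nodes. Under it, (A2) describes the class of targets considered in [4]. The schedule $t_i=\lfloor ke^{-\lambda(i-1)}\rfloor+1$ of [1] satisfies (A3), and (A3) implies $S_n/n\to1$.

Both $\varepsilon_n$ and $K$ scale quadratically with $f$, so the proofs in Sections 2–4 take $\|f\|=1$. Under (A1),
$$g=sf+h,\qquad h\perp f,\quad\|h\|=1,\quad|s|\le M$$
for a constant $M$. Put $A=\mathbb E[g\otimes g]$ and $B=\mathbb E[h\otimes h]$. Let $\mathcal L$ be the closure of $\{\langle w,h\rangle:w\in H\}$ among square-integrable functions of $\omega$.

From now on $\phi$ is the minimizer in Definition 2. It lies in the closure of $\{\langle w,g\rangle\}$, which is $\mathcal L+\mathbb Rs$. It also satisfies $\phi\perp\mathcal L$ and $\mathbb E\phi s=1$. Hence
$$s-\phi/K\in\mathcal L. \tag{2}$$

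A subscript $k$ on $\omega,g,h,s,\phi$ refers to the first node of step $k$. Let $\mathcal F_k$ be the history of the first $k$ steps, and put $x_k=\langle e_{k-1},g_k\rangle$ and $\Pi_k=I-h_k\otimes h_k$. Comparison with the update that uses $g_k$ alone gives
$$x_k^2\le(1+M^2)(\varepsilon_{k-1}-\varepsilon_k). \tag{3}$$
Asymptotic statements about random sequences hold with probability 1. In pathwise estimates, $C$ may depend on the path.

When $\varepsilon_n<1$, define $v_n\perp f$ by $f_n=(1-\varepsilon_n)(f-v_n)$. Then
$$r_n:=\|v_n\|^2=\frac{\varepsilon_n}{1-\varepsilon_n},\qquad e_n=(1-\varepsilon_n)(v_n+r_nf). \tag{4}$$
Let $N$ be the first $n\ge1$ such that $\varepsilon_n<1$, $M^2r_n\le1/16$, and $t_k=1$ for all $k>n$. Lemma 3 will show that this stopping time is finite under (A1)–(A3).

**Lemma 1.** *For $k>N$ there is a number $\tau_k$ with $v_k=(1-\tau_ks_k)v_{k-1}-\tau_kh_k$ and*
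$$\tau_k^2\le2(r_{k-1}-r_k),\qquad|\tau_ks_k|\le\tfrac13,\qquad\tau_k=(1+O(\sqrt{r_{k-1}}))x_k. \tag{5}$$
*For $n\ge N$ put*
$$P_n=\prod_{N<k\le n}(1-\tau_ks_k),\qquad u_n=v_n/P_n,\qquad\rho_n=r_n/P_n.$$
*Then*
$$u_k=u_{k-1}-\beta_kh_k=\Pi_ku_{k-1}-\rho_ks_kh_k,\qquad\beta_k=\frac{\tau_k}{P_k}=\langle u_{k-1},h_k\rangle+s_k\rho_k. \tag{6}$$

*Proof.* The vector $f-v_k$ is a combination of $f-v_{k-1}$ and $g_k$. Call the second coefficient $\tau_k$. Comparing components along $f$ shows that the first is $1-\tau_ks_k$. Since $e_k$ is orthogonal to both vectors, (4) gives
$$\langle v_k,v_{k-1}\rangle=r_k,\qquad\langle v_k,h_k\rangle=-s_kr_k.$$
The second equality yields (6).

With $z=h_k+s_kv_{k-1}$ we have $v_k=v_{k-1}-\tau_kz$ and $v_k\perp z$. Thus $\tau_k^2\|z\|^2=r_{k-1}-r_k$ and $\tau_k\|z\|^2=x_k/(1-\varepsilon_{k-1})$. As $|\|z\|-1|\le M\sqrt{r_{k-1}}\le1/4$, (5) follows. □

## 3 Universal Approximation with a Sharp General Bound

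We begin with a law of large numbers that needs only second moments.

**Lemma 2.** *Let $(\psi_k,z_k)$ be adapted, identically distributed pairs, each independent of the past, with $\mathbb E\psi^2<\infty$ and $z$ bounded in $H$. Let $y_k\in H$ be adapted, and suppose that*
$$Z_n=\max_{k<n}\|y_k\|^2+\sum_{k\le n}\langle y_{k-1},z_k\rangle^2$$
*satisfies $\mathbb EZ_n=O(n)$. Then, as $n\to\infty$ through powers of 2,*
$$\max_{m\le n}\Big|\sum_{k\le m}\langle y_{k-1},\psi_kz_k-\mathbb E[\psi z]\rangle\Big|=o\big(n+\sqrt{nZ_n}\big).$$

*Proof.* The function $\Psi(t)=\mathbb E[|\psi|;|\psi|>t]$ is nonincreasing and has integral $\mathbb E\psi^2$ over $(0,\infty)$. Fix $\eta>0$ and let
$$\theta_n=n^{1/4}+|\{t>0:\Psi(t)>\eta/\sqrt n\}|.$$
Then $\Psi(\theta_n)\le\eta/\sqrt n$. Summing a geometric series under the integral gives $\sum_{n=2^j}\theta_n/\sqrt n\le C+C\eta^{-1}\int\Psi<\infty$.

Split $\psi$ at $|\psi|=\theta_n$. The small part gives a martingale with second moment $O(n\theta_n^2)$. Its maximum is $o(n)$ by Doob's inequality and the Borel–Cantelli lemma.

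For the large part, the uncentered sums are at most
$$Z_n^{1/2}\Big(\sum_{k\le n}\psi_k^2\mathbf 1_{|\psi_k|>\theta_n}\Big)^{1/2}=o(\sqrt{nZ_n})$$
by the strong law. The centering terms total at most $CnZ_n^{1/2}\Psi(\theta_n)\le C\eta\sqrt{nZ_n}$. Let $\eta\to0$ along a sequence. □

**Lemma 3.** *Under* (A1) *and* (A2), *$\varepsilon_n=O(1/n)$. Moreover, uniformly for $n\le m\le2n$,*
$$\sum_{n<k\le m}(x_k\phi_k-\varepsilon_{k-1})=o(1). \tag{7}$$

*Proof.* By (1), $\varepsilon_{k-1}=\mathbb E[x_k\phi_k\mid\mathcal F_{k-1}]$, so $\varepsilon_{k-1}^2\le K\,\mathbb E[x_k^2\mid\mathcal F_{k-1}]$. With (3) this gives $\mathbb E\varepsilon_k\le\mathbb E\varepsilon_{k-1}-c(\mathbb E\varepsilon_{k-1})^2$ for some $c>0$. Hence $\mathbb E\varepsilon_k=O(1/k)$.

Apply Lemma 2 with $y_{k-1}=ke_{k-1}$, $\psi=\phi$ and $z=g$. Put $L_n=\sum_{k\le n}k\varepsilon_{k-1}$. Monotonicity, (3) and summation by parts give $Z_n\le CL_n$ with a deterministic $C$, so $\mathbb EZ_n=O(n)$. Along powers of 2,
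$$L_n\le\Big|\sum_{k\le n}kx_k\phi_k\Big|+o(n+\sqrt{nL_n})\le C\sqrt{nL_n}+o(n).$$
Thus $L_n=O(n)$ and $\varepsilon_n=O(1/n)$. Lemma 2 now gives $\sum_{k\le n}k(x_k\phi_k-\varepsilon_{k-1})=o(n)$ along all integers. Summation by parts yields (7). □

The next lemma is the source of the factor $1/2$. Write $T_{k,m}=\Pi_m\cdots\Pi_{k+1}$, with $T_{m,m}=I$.

**Lemma 4.** *Let $\mathbb E\psi(\omega)^2<\infty$, $y_0=0$ and $y_k=\Pi_ky_{k-1}+\psi_kh_k$. Then $\|y_n\|=o(\sqrt n)$.*

*Proof.* With $\alpha_k=\langle y_{k-1},h_k\rangle$ we have
$$y_k-y_{k-1}=(\psi_k-\alpha_k)h_k,\qquad\|y_n\|^2+\sum_{k\le n}\alpha_k^2=\sum_{k\le n}\psi_k^2. \tag{8}$$
Hence $\limsup\|y_n\|^2/n\le\mathbb E\psi^2$, and the functions $\psi$ satisfying the lemma form a closed subspace. It contains $\psi=\langle w,h\rangle$, for which $y_n=w-T_{0,n}w$. We may therefore assume $\psi\perp\mathcal L$, that is, $\mathbb E[\psi h]=0$.

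*Step 1: $\mathbb E\|y_J\|^2=o(J)$.* The operators $\Gamma_j=\mathbb E[T_{0,j}^*T_{0,j}]$ decrease strongly to some $\Gamma\ge0$, and $\Gamma_{j+1}=\mathbb E[\Pi_1\Gamma_j\Pi_1]$. In the limit,
$$B\Gamma+\Gamma B=\mathbb E[\langle h,\Gamma h\rangle\,h\otimes h].$$
Taking traces gives $2\mathbb E\langle h,\Gamma h\rangle=\mathbb E\langle h,\Gamma h\rangle$, so $\langle h,\Gamma h\rangle=0$ almost surely. The terms of $y_J=\sum_kT_{k,J}\psi_kh_k$ are martingale differences in reversed time. By dominated convergence,
$$\mathbb E\|y_J\|^2=\sum_{j<J}\mathbb E[\psi^2\langle h,\Gamma_jh\rangle]=o(J).$$

*Step 2: $\sum_{k<n}\langle y_k,\mathbb E[\chi h]\rangle=o(n)$ for each square-integrable $\chi(\omega)$.* The sum vanishes if $\chi\perp\mathcal L$. In general it equals $\sum_{k\le n}\alpha_k\chi_k+o(n)$, by Lemma 2 and (8). It is therefore at most $(\|\psi\|_2\|\chi\|_2+o(1))n$ in absolute value, and it suffices to treat $\chi=\langle w,h\rangle$. In that case
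$$\sum_{k\le n}\alpha_k\chi_k=\Big\langle w,\sum_{k\le n}\psi_kh_k-y_n\Big\rangle=o(n).$$

*Step 3.* Fix $J$ and write $y_{k+J}=T_{k,k+J}y_k+y_k'$. The vector $y_k'$ depends only on the window $\omega_{k+1},\dots,\omega_{k+J}$ and has the law of $y_J$. We have
$$\|y_{k+J}\|^2-\|y_k\|^2\le2\langle y_k,T_{k,k+J}^*y_k'\rangle+\|y_k'\|^2. \tag{9}$$
Expanding the products gives $T_{k,k+J}^*y_k'=\sum_{i\le J}c_ih_{k+i}$, where the $c_i$ are fixed functions of the window bounded by $C_J\sum_{j\le J}|\psi_{k+j}|$. The mean of this vector is $\mathbb E[\chi h]$ with the square-integrable function $\chi(\omega)=\sum_i\mathbb E[c_i\mid\omega_{k+i}=\omega]$.

Apply Lemma 2 to $(c_i,h_{k+i})$, for each $i$ and each residue class of $k$ modulo $J$. By (8), $Z_n\le C_J\sum_{k\le(n+1)J}\psi_k^2$ in each case. Together with Step 2, this shows that the inner products in (9) sum to $o(n)$ over $k<n$. The strong law in each residue class then gives
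$$\sum_{i<J}\|y_{n+i}\|^2\le n\,\mathbb E\|y_J\|^2+o(n).$$
By (8), each term on the left is at least $\|y_{n+J}\|^2-o(n)$. Thus $\limsup\|y_n\|^2/n\le\mathbb E\|y_J\|^2/J$, and Step 1 finishes the proof. □

**Lemma 5.** *Assume* (A1)–(A3) *and write $\Delta\rho_k=\rho_k-\rho_{k-1}$. Uniformly for $n\le m\le2n$,*
$$\log\frac{P_m}{P_n}=-\frac1K\sum_{n<k\le m}r_k+o(1), \tag{10}$$
$$\sum_{n<k\le2n}\beta_k^2\le C\|u_n\|^2,\qquad\rho_m+\sum_{n<k\le2n}|\Delta\rho_k|\le\frac{C\|u_n\|}{\sqrt n}, \tag{11}$$
$$\|u_m\|\le(1+o(1))\|u_n\|. \tag{12}$$

*Proof.* By (5) and Lemma 3, $\sum_{k>n}\tau_k^2\le2r_n\le C/n$. So, for each square-integrable $\psi(\omega)$,
$$\limsup_n\sum_{n<k\le2n}|\tau_k\psi_k|\le C\|\psi\|_2, \tag{13}$$
with $C$ independent of $\psi$. For $w\in H$, Lemma 1 gives
$$\sum_{n<k\le m}\tau_k\langle w,h_k\rangle=\langle w,v_n-v_m\rangle-\sum_{n<k\le m}\tau_ks_k\langle w,v_{k-1}\rangle=o(1).$$
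By (13) this extends to every function in $\mathcal L$. Using (2), (5) and (7), with all sums over $n<k\le m$, we obtain
$$\sum\tau_ks_k=K^{-1}\sum\tau_k\phi_k+o(1)=K^{-1}\sum r_k+o(1).$$
This proves (10). In particular, $P_m/P_n$ is bounded above and away from zero.

The bounds (11) now follow from (5), (13), $\rho_n=\sqrt{r_n}\|u_n\|$ and
$$\Delta\rho_k=(r_k-r_{k-1}+r_{k-1}\tau_ks_k)/P_k.$$

Finally, let $y_k$ be the process of Lemma 4 for $\psi=s$. Iterating (6) gives
$$u_m=T_{n,m}u_n-\sum_{n<k\le m}\rho_k\,(T_{k,m}y_k-T_{k-1,m}y_{k-1}).$$
By summation by parts and (11), the last sum has norm at most $Cn^{-1/2}\|u_n\|\max_{k\le2n}\|y_k\|$. Lemma 4 gives (12). □

Let $H_*$ be the smallest closed subspace containing almost every node. The density and continuity lemmas of [1] serve to show that $H_*=L^2(X)$ in their setting.

**Theorem 1.** *For any hidden nodes and sampling law, the following statements hold with probability 1.*

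1) *For arbitrary block sizes, $f_n\to f$ if and only if $f\in H_*$.*

2) *For arbitrary block sizes,* (A1) *and* (A2) *imply $\|f-f_n\|^2=O(1/n)$.*

3) *Under* (A1)–(A3),
$$\limsup_{n\to\infty}S_n\|f-f_n\|^2\le K/2.$$

*The factor $1/2$ cannot be replaced by a smaller universal constant.*

Part 1 is essentially known from [4]. We include it because it repairs the proof in [1].

*Proof.* 1) Let $\hat G=G/\|G\|$, with $\hat G=0$ if $G=0$, and let $A_0=\mathbb E[\hat G\otimes\hat G]$. As in (3), $\sum_n\mathbb E\langle e_n,A_0e_n\rangle\le\|f\|^2$. Thus $A_0e_n\to0$. The range of $A_0$ is dense in $H_*$ and $e_n$ is bounded, so $\langle e_n,f\rangle\to0$ when $f\in H_*$. Now use (1). The converse holds because $f_n\in H_*$.

2) This is Lemma 3.

3) Since $r_n=P_n^2\|u_n\|^2$ is nonincreasing, (10) and (12) give
$$r_m\le r_n\exp\big(-2(m-n)r_m/K+o(1)\big),\qquad n\le m\le2n.$$
Let $\Lambda=\limsup nr_n<\infty$ and suppose $\Lambda>0$. Fix $0<\delta<1$, take $m\to\infty$ with $mr_m\to\Lambda$, and put $n=\lceil m/(1+\delta)\rceil$. We obtain
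$$\frac{2\delta\Lambda}{(1+\delta)K}\le\log(1+\delta).$$
Letting $\delta\to0$ gives $\Lambda\le K/2$. Optimality follows from Theorem 3 below, with $\kappa=0$ and $d\to\infty$. □

## 4 Exact Convergence Rate of LCI-ELM

Throughout this section we assume (A1)–(A3).

**Definition 3.** *For $\lambda>0$ let $\Lambda_\lambda(y)=\langle y,(A+\lambda)^{-1}y\rangle$. The leverage score of a node is $\Lambda_\lambda(g)$. For $0<\gamma<1$ we consider two conditions.*

- **(L1)** *There is a constant $C_0$ such that almost surely $\Lambda_\lambda(g)\le C_0\lambda^{-\gamma}$ for $0<\lambda\le1$.*
- **(L2)** *The limit $\ell(\omega)=\lim_{\lambda\to0}\lambda^\gamma\Lambda_\lambda(g)$ exists almost surely. Almost all nodes with $\ell=0$ lie in a closed subspace $H_0$ that does not contain $f$.*

Write $R=(B+\lambda)^{-1}$. In the next two lemmas, $\lambda$ runs through $\lambda_j=e^{-\sqrt j}$. This sequence satisfies $\lambda_{j+1}/\lambda_j\to1$ and $\sum_j\lambda_j^\eta<\infty$ for every $\eta>0$.

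**Lemma 6.** *Under* (L1), *$\langle h,Rh\rangle\le C_0\lambda^{-\gamma}$. If* (L2) *also holds, then with probability 1, for all pairs of distinct draws $\omega,\omega'$,*
$$\lambda^\gamma\langle h,Rh\rangle\to\ell(\omega),\qquad\lambda^\gamma\langle h,Rh'\rangle\to0.$$

*Proof.* Put $R'=(A+\lambda)^{-1}$. Since $B=QAQ$, the Schur complement formula gives
$$\langle h,Rh\rangle=\Lambda_\lambda(g)-\frac{\langle g,R'f\rangle^2}{\langle f,R'f\rangle}.$$
The last fraction has expectation at most 1, because $R'AR'\le R'$. Likewise $\mathbb E\langle h,Rh'\rangle^2\le\mathbb E\langle h,Rh\rangle\le C_0\lambda^{-\gamma}$. Both limits follow from the Borel–Cantelli lemma. □

**Lemma 7.** *Under* (L1), *$\|u_n\|^2=O(n^{\gamma-1})$. If* (L2) *also holds, there is a random $c\in(0,\infty)$ such that*
$$U_n:=\sum_{N\le k\le n}\|u_k\|^2\sim cn^\gamma.$$

*Proof. Step 1: an identity.* Put
$$V_k=\langle u_k,Ru_k\rangle,\quad\pi_k=\langle h_k,Ru_{k-1}\rangle,\quad\bar h=\mathbb E[sh],\quad\tilde\beta_k=\langle u_{k-1},h_k\rangle+s_k\rho_{k-1}.$$
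Then $\beta_k=\tilde\beta_k+s_k\Delta\rho_k$, and
$$\mathbb E[\tilde\beta_k\pi_k\mid\mathcal F_{k-1}]=\|u_{k-1}\|^2-\lambda V_{k-1}+\rho_{k-1}\langle\bar h,Ru_{k-1}\rangle.$$
Let $D_k$ be $\tilde\beta_k\pi_k$ minus this conditional mean, and let $q=(1+2\lambda)^{-1}$. Multiply $V_k=V_{k-1}-2\beta_k\pi_k+\beta_k^2\langle h_k,Rh_k\rangle$ by $q^k$ and sum over $N<k\le m$. This gives
$$\begin{aligned}q^mV_m+2\sum q^k\|u_{k-1}\|^2={}&q^NV_N+\sum q^k\beta_k^2\langle h_k,Rh_k\rangle\\&-2\sum q^k\big(\rho_{k-1}\langle\bar h,Ru_{k-1}\rangle+s_k\Delta\rho_k\pi_k+D_k\big).\end{aligned} \tag{14}$$

*Step 2: the error terms.* Since $u_N$ is a finite combination of projected nodes, $V_N\le C\lambda^{-\gamma}$. Also
$$|\pi_k|\le C(\lambda^{-\gamma}V_{k-1})^{1/2},\qquad\mathbb E[\pi_k^2\mid\mathcal F_{k-1}]\le V_{k-1}. \tag{15}$$
Given $\eta>0$, approximate the projection of $s$ onto $\mathcal L$ within $\eta$ by some $\langle w,h\rangle$. As $\|BR\|\le1$ and $RBR\le R$,
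$$|\langle\bar h,Ru_k\rangle|\le C_\eta\|u_k\|+\eta V_k^{1/2}. \tag{16}$$
The bound $\langle h,(B+1/k)^{-1}h\rangle\le C_0k^\gamma$ and the Cauchy–Schwarz inequality give $\tilde\beta_k^2\le C\Xi_k$ with a deterministic $C$, where
$$\Xi_k=k^\gamma\big(\langle u_{k-1},Bu_{k-1}\rangle+\|u_{k-1}\|^2/k\big)+\rho_{k-1}^2$$
is predictable. Hence the martingale $\mathcal M_m=\sum_{N<k\le m}q^kD_k$ has predictable variation
$$\langle\mathcal M\rangle_m\le C\sum_{N<k\le m}q^{2k}\Xi_kV_{k-1}. \tag{17}$$

Put $\delta=(1-\gamma)/2$. By (3), $\mathbb E[\sum_{k\ge n}\langle e_k,Ae_k\rangle\mid\mathcal F_n]\le(1+M^2)\varepsilon_n$. By the conditional Markov inequality and the Borel–Cantelli lemma, this sum is at most $n^\delta\varepsilon_n$ for all large $n=2^j$. Equation (4) gives $\langle v_k,Bv_k\rangle\le C(\langle e_k,Ae_k\rangle+r_k^2)$. For these $n$, therefore,
$$\sum_{n\le k<2n}\langle u_k,Bu_k\rangle\le Cn^\delta\|u_n\|^2.$$

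Define $\Theta_n=1+\max_{N\le k\le n}k^{1-\gamma}\|u_k\|^2$ and $\gamma'=\max\{\gamma/2,\gamma-\delta\}<\gamma$. The last estimate and Lemma 5 give, for large $n=2^j$ and sums over $n<k\le2n$,
$$\begin{gathered}\sum\beta_k^2\le C\Theta_nn^{\gamma-1},\qquad\sum|\Delta\rho_k|\le C\Theta_n^{1/2}n^{\gamma/2-1},\\ \sum\rho_{k-1}\le C(\Theta_nn^\gamma)^{1/2},\qquad\sum(\Xi_k+\rho_{k-1}\|u_{k-1}\|)\le C\Theta_nn^{\gamma'}.\end{gathered} \tag{18}$$

Let $\zeta=(\gamma-\gamma')/4$. If $\mathcal M$ is stopped before its predictable variation exceeds $2^i$, its modulus exceeds $\lambda^{-\zeta}2^{i/2}$ with probability at most $\lambda^{2\zeta}$. Take a union over $1\le2^i\le2\lambda^{-5}$ and apply the Borel–Cantelli lemma. For all small $\lambda$ in our sequence,
$$|\mathcal M_m|\le2\lambda^{-\zeta}(1+\langle\mathcal M\rangle_m)^{1/2}\quad\text{whenever }\langle\mathcal M\rangle_m\le\lambda^{-5}. \tag{19}$$

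*Step 3: the upper bound.* Let $n=\lfloor1/\lambda\rfloor$ and $V^*=1+\max_{N\le k\le n}V_k$. By (12), $\|u_k\|\le k^{o(1)}$. Hence $\Theta_n\le Cn$ and $V^*\le Cn^2$, and (19) applies to every $m\le n$.

By (16)–(19), the first and third error sums in (14) are $o(\Theta_nn^\gamma+(\Theta_nn^\gamma V^*)^{1/2})$, uniformly for $m\le n$. By (15), the second is at most $C(n^\gamma V^*)^{1/2}\sum_{N<k\le n}|\Delta\rho_k|$. Since $q^k\ge e^{-2}$ for $k\le n$, Young's inequality yields
$$V^*+U_{n-1}\le Cn^\gamma\Big[1+\sum_{N<k\le n}\beta_k^2+\Big(\sum_{N<k\le n}|\Delta\rho_k|\Big)^2+o(\Theta_n)\Big]. \tag{20}$$

Suppose $\Theta_n\to\infty$. The powers of $n$ in the first line of (18) are summable over $n=2^j$, so the bracket in (20) is $o(\Theta_n)$. For large $m$, choose $n=\lfloor1/\lambda_j\rfloor\in[m/2,m]$. By (12),
$$m\|u_m\|^2\le CU_{n-1}=o(\Theta_mm^\gamma).$$
This is impossible at large indices where $\Theta_m$ increases. Thus $\Theta_n$ is bounded, which proves the first assertion.

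*Step 4: the limit.* Now (18) shows that $\sum\beta_k^2$ and $\sum|\Delta\rho_k|$ converge. Moreover $\sup_kV_k\le C\lambda^{-\gamma}$: use (20) for $k\le1/\lambda$, and $V_k\le\|u_k\|^2/\lambda$ for larger $k$.

Let $m\to\infty$ in (14). By (16)–(19), the first and third error sums are $o(\lambda^{-\gamma})$. For the second, $\lambda^\gamma\pi_k$ is uniformly bounded by (15). It tends to zero for each $k$ by Lemma 6, because $u_{k-1}$ is a combination of earlier projected nodes. So this sum is also $o(\lambda^{-\gamma})$.

By Lemma 6, $c_n=\lim_\lambda\lambda^\gamma V_n$ exists. It is the sum of the squared coefficients of $u_n$, each multiplied by the value of $\ell$ at the corresponding node. In particular, $c_n=c_{n-1}+\beta_n^2\ell(\omega_n)$. Dominated convergence in (14) gives
$$2\lambda^\gamma\sum_{k>N}q^k\|u_{k-1}\|^2\to c_\infty:=\lim_nc_n<\infty. \tag{21}$$

Since $f_n\to f\notin H_0$, some $f_n$ with $n\ge N$ has a nonzero output weight on a node with $\ell>0$. The coefficients of $u_n$ are nonzero multiples of the output weights. Hence $c_\infty\ge c_n>0$.

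The sum in (21) is monotone in $\lambda$, so (21) holds as $\lambda\to0$ without restriction. Karamata's theorem [13, Section XIII.5] states that, for $a_k\ge0$, the relation $\sum a_kq^k\sim a(1-q)^{-\gamma}$ implies $\sum_{k\le n}a_k\sim an^\gamma/\Gamma(1+\gamma)$. This gives the second assertion. □

**Theorem 2.** *Under* (A1)–(A3), (L1) *and* (L2), *with probability 1,*
$$\lim_{n\to\infty}S_n\|f-f_n\|^2=\frac{\gamma K}{2}.$$
*Without* (L2), *one still has $\limsup_n(\log n)^{-1}\sum_{k\le n}\|f-f_k\|^2\le\gamma K/2$ with probability 1.*

*Proof.* Put $F_n=P_n^{-2}$, so that $\|u_k\|^2=r_kF_k$. By (10), for $n\le k\le2n$,
$$F_k=F_n\exp\Big(\frac2K\sum_{n<i\le k}r_i+o(1)\Big).$$
The sum in the exponent is bounded and its terms tend to zero. Multiplying by $r_k$ and summing therefore gives
$$F_m=(1+o(1))F_n+\frac2K(U_m-U_n),\qquad n\le m\le2n. \tag{22}$$

Under (L1), $U_n=O(n^\gamma)$, so (22) gives $F_n=O(n^\gamma)$. Summing (10) over dyadic blocks gives $\log F_n=(2/K)\sum_{N<k\le n}r_k+o(\log n)$. This proves the second statement.

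Now assume (L2). Put $Y_n=F_n/U_n$ and take $n=\lceil m/2\rceil$ in (22). Lemma 7 gives
$$Y_m=(2^{-\gamma}+o(1))Y_n+\frac2K(1-2^{-\gamma})+o(1).$$
Since $2^{-\gamma}<1$, the sequence $Y_m$ is bounded, and its upper and lower limits both equal $2/K$.

By (12), for $0<\delta<1/2$,
$$(1-o(1))\frac{U_{\lfloor(1+\delta)n\rfloor}-U_n}{\delta n}\le\|u_n\|^2\le(1+o(1))\frac{U_n-U_{\lfloor(1-\delta)n\rfloor}}{\delta n}.$$
Using $U_n\sim cn^\gamma$ and letting $\delta\to0$, we get $n\|u_n\|^2\sim\gamma U_n$. Hence $nr_n=n\|u_n\|^2/F_n\to\gamma K/2$. □

The random constant $c$ depends on the early nodes and on the initial block sizes. It cancels in the last ratio, so the limit depends on neither.

## 5 Application to Concrete Hidden Nodes

### 5.1 Hard-Limit and Rectified Power Nodes

Let $X\subset\mathbb R^d$ be compact and convex, with $0$ in its interior. Fix an integer $\kappa\ge0$ and a real number $\sigma_-\ne1$, and let
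$$G_\omega(x)=\sigma(a\cdot x+b),\qquad\sigma(t)=\begin{cases}t^\kappa,&t>0,\\ \sigma_-t^\kappa,&t<0.\end{cases}$$
This includes the hard-limit, sign, ReLU, leaky ReLU and ReLU$^\kappa$ activations. Only the direction of $(a,b)$ matters, so we take $\omega\in\mathbb S^d$ and assume the following.

- **(D)** The direction has a bounded, almost everywhere continuous density $p$, bounded away from zero on the hemisphere $b>0$. If $\sigma_-=0$, then $p=0$ on $b<0$.

Standard Gaussian parameters and uniform parameters on $[-1,1]^{d+1}$ satisfy (D), with $b$ replaced by $|b|$ when $\sigma_-=0$.

Let $\mathcal P$ be the space of polynomials of degree at most $\kappa$, and fix a target $f\in H^{(d+2\kappa+1)/2}(X)\setminus\mathcal P$.

**Lemma 8.** *Under* (D), *conditions* (A1), (A2), (L1) *and* (L2) *hold with $\gamma=d/(d+2\kappa+1)$.*

*Proof. Step 1: representation.* A node whose hyperplane misses the interior of $X$ lies in $\mathcal P$. Every other node has a jump in a derivative of order $\kappa$, so it is not in $H^{\kappa+1}$. Thus $f$ is not a multiple of a node. The nodes are nonzero and depend continuously on $\omega$ on the sphere, or on the closed hemisphere if $\sigma_-=0$. Compactness gives (A1).

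Put $w=p/\|QG_\omega\|^2$, with $w=0$ where $p=0$. Then $A=\int G_\omega\otimes G_\omega\,w\,d\omega$, and $w(\omega)+w(-\omega)$ is bounded above and away from zero. Call $\int\mu^2/w$ the cost of a representation $\int\mu G_\omega\,d\omega$. The number $K$ is the least cost of $f$. For all $e$ and $\mu$,
$$2\langle e,y\rangle-\langle e,Ae\rangle-\lambda\|e\|^2\le\Lambda_\lambda(y)\le\int\frac{\mu^2}{w}+\frac1\lambda\Big\|y-\int\mu G_\omega\,d\omega\Big\|^2. \tag{23}$$

The nodes near $(a,b)=(0,1)$ span $\mathcal P$, so each $y\in\mathcal P$ has cost at most $C\|y\|^2$. Modulo $\mathcal P$, both $G_\omega$ and $G_{-\omega}$ equal $(1-\sigma_-)(a\cdot x+b)_+^\kappa$ up to sign. A coefficient can therefore be split between them in proportion to $w(\pm\omega)$, which gives the combined weight $w(\omega)+w(-\omega)$.

By [14, Theorem 2.3], every function in $H^{(d+2\kappa+1)/2}(X)$ equals $\int_{\mathbb S^d}\mu(\omega)(a\cdot x+b)_+^\kappa\,d\omega$ for some $\mu\in L^2(\mathbb S^d)$. This proves (A2).

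*Step 2: local coordinates.* Fix a hyperplane that meets the interior of $X$. Choose Euclidean coordinates $(x_1,x')$, with origin in $X$, in which it is $x_1=0$. Let $Y=\{x':(0,x')\in X\}$. If $d=1$, the variable $x'$ is absent and $|Y|=1$. For $z=(\eta,c)\in\mathbb R^{d-1}\times\mathbb R$ put
$$\psi_z(x)=(x_1+\eta\cdot x'-c)_+^\kappa/\kappa!.$$

Let $l_z$ be the coefficient vector of $x_1+\eta\cdot x'-c$ in the original coordinates, and let $\omega_z=l_z/|l_z|$. The Jacobian of $z\mapsto\omega_z$ is $|l_z|^{-d-1}$. The combined weight for the family $\psi_z$ is therefore
$$W(z)=((1-\sigma_-)\kappa!)^2\,\big(w(\omega_z)+w(-\omega_z)\big)\,|l_z|^{-d-1-2\kappa}.$$
It is comparable to $(1+|z|)^{-d-1-2\kappa}$, uniformly over the hyperplanes. For almost every hyperplane it is continuous at $0$.

If $e\perp\mathcal P$, then $\langle e,Ae\rangle=\int\langle e,\psi_z\rangle^2W\,dz$. Also, $\int\mu\psi_z\,dz$ has a representation of cost $\int\mu^2/W$, up to a polynomial of norm at most $C\int|\mu|(1+|z|)^\kappa\,dz$. Polynomials of bounded norm change $\Lambda_\lambda^{1/2}$ by $O(1)$. It thus suffices to show that $\lambda^\gamma\Lambda_\lambda(\psi_0)$ is uniformly bounded, and has a positive limit when $W$ is continuous at $0$. Then (L2) holds with $H_0=\mathcal P$.

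Write $\lambda=\delta^{d+2\kappa+1}$, so that $\lambda^\gamma=\delta^d$. We shall show that the limit is
$$\ell_0=\frac{|Y|}{2\pi}\int_{\mathbb R}\frac{d\xi}{\Phi(\xi)},\qquad\Phi(\xi)=\frac1{\theta(\xi)}+\xi^{2\kappa+2},\qquad\theta(\xi)=\frac{|\xi/2\pi|^{d-1}}{W(0)}.$$

*Step 3: upper bound.* Let $\nu$ be a real Schwartz function whose Fourier transform $\hat\nu(\zeta,\xi)=\int\nu\,e^{-i(\zeta\cdot\eta+\xi c)}\,dz$ equals 1 near the origin. Then $\nu$ has integral 1 and all its higher moments vanish. Consequently $D=\psi_0-\int\nu\psi_z\,dz$ is bounded and decays rapidly in $x_1$, uniformly for bounded $x'$.

Take $\mu(z)=\delta^{-d}\nu(z/\delta)$. Its cost is $\delta^{-d}\int\nu(z)^2/W(\delta z)\,dz$, and its residual is $\delta^\kappa D(x_1/\delta,x')$. One fixed $\nu$ in (23) gives the uniform bound.

The Fourier transform of $D$ in $x_1$ is $(i\xi)^{-\kappa-1}(1-m)$, where $m(x',\xi)=\hat\nu(-\xi x',\xi)$. Dominated convergence and Plancherel's formula give
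$$\limsup_{\lambda\to0}\lambda^\gamma\Lambda_\lambda(\psi_0)\le\frac1{2\pi}\iint\big(\theta|m|^2+\mathbf 1_Y(x')\,\xi^{-2\kappa-2}|1-m|^2\big)\,dx'\,d\xi.$$
The integrand is minimized by $m=\mathbf 1_Y/(\theta\Phi)$, and the right side is then $\ell_0$.

To approach this value, let $0\le\vartheta\le1$ be an even smooth cutoff, equal to 1 on $[-1,1]$ and supported in $[-2,2]$. Let $\chi\in C_c^\infty$ equal 1 on $Y$, and let $C_Y>2\sup_Y|x'|$. Choose
$$\hat\nu(\zeta,\xi)=\vartheta\Big(\frac\xi\epsilon\Big)\vartheta\Big(\frac{|\zeta|}{C_Y\epsilon}\Big)+\frac{(1-\vartheta(\xi/\epsilon))\,\vartheta(\epsilon\xi)}{\theta(\xi)\Phi(\xi)}\,\chi(-\zeta/\xi).$$
This function is real, even, smooth, compactly supported, and equal to 1 near the origin. Its first summand tends to zero in $L^2$ as $\epsilon\to0$. On $Y$ we have $|1-m|\le C\min\{1,\xi^{2\kappa+2}\}$. Letting $\epsilon\to0$ and then $\chi\to\mathbf 1_Y$ in $L^2$ shows that the upper limit is at most $\ell_0$.

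*Step 4: lower bound.* Let $\chi\in C_c^\infty(\operatorname{int}Y)$, and let $j$ be the $d$-th derivative of a function in $C_c^\infty(\mathbb R)$. For small $\delta$, the function
$$e(x)=(-1)^{\kappa+1}\delta^{-d-\kappa-1}\chi(x')\,j^{(\kappa+1)}(x_1/\delta)$$
is supported in $X$ and orthogonal to $\mathcal P$. Integration by parts gives
$$\langle e,\psi_{\delta z}\rangle=\delta^{-d}F(z),\qquad F(\eta,c)=\int\chi(x')\,j(c-\eta\cdot x')\,dx'.$$
By Plancherel's formula, $W(0)\int F^2=(2\pi)^{-1}\|\chi\|_2^2\int|\hat j|^2/\theta<\infty$. Since $W$ is bounded, (23) and dominated convergence give
$$\liminf_{\lambda\to0}\lambda^\gamma\Lambda_\lambda(\psi_0)\ge\frac1{2\pi}\Big(2\int\chi\int\hat j-\|\chi\|_2^2\int|\hat j|^2\Phi\Big).$$

The admissible $\hat j$ approximate $1/\Phi$ in $L^2(\Phi\,d\xi)$. Indeed, first approximate $1/\Phi$ by an even function in $C_c^\infty(\mathbb R\setminus\{0\})$. This is the transform of the $d$-th derivative of a real Schwartz function, which can be cut off in the Schwartz topology. As $1/\Phi$ is integrable, $\int\hat j$ converges too. Letting also $\chi\to\mathbf 1_Y$ gives the lower bound $\ell_0$. □

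**Theorem 3.** *Assume* (D) *and* (A3). *For every $f\in H^{(d+2\kappa+1)/2}(X)$ that is not a polynomial of degree at most $\kappa$, we have $0<K<\infty$ and, with probability 1,*
$$\lim_{n\to\infty}S_n\|f-f_n\|^2=\frac{d}{2(d+2\kappa+1)}\,K.$$

*Proof.* Combine Lemma 8 and Theorem 2. □

Thus the error has exact order $L^{-1/2}$ in the number $L$ of nodes, even for analytic targets. By comparison, refitting all output weights of uniformly sampled ReLU$^\kappa$ nodes gives error $O((L/\log L)^{-1/2-(2\kappa+1)/(2d)})$ on the same class [14].

**Example.** Take $X=[-1,1]$, $f(x)=x$, sign nodes, and $(a,b)$ uniform on $[-1,1]^2$. The threshold $c=-b/a$ has density $1/4$ on $[-1,1]$, and $\|QG\|^2=2-\frac32(1-c^2)^2$ there. Differentiation shows that $x=\frac12\int_{-1}^1\operatorname{sgn}(x-c)\,dc$ is the only representation in terms of thresholds and a constant. Hence $K=\int_{-1}^1\|QG\|^2\,dc=12/5$, and $S_n\|f-f_n\|^2\to3/5$ with probability 1.

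### 5.2 Sigmoid and Gaussian Nodes

The experiments in [1] use sigmoid nodes and Gaussian nodes $\exp(-b\|x-a\|^2)$, with parameters drawn from a compact box.

**Corollary 1.** *Let $X$ be compact and let the parameters of these nodes be uniform on a compact box. If $f$ is not a multiple of a node, and* (A2) *and* (A3) *hold, then with probability 1,*
$$\sum_{k\le n}\|f-f_k\|^2=o(\log n).$$

*Proof.* Compactness gives (A1). For $e\in H$, the function $F(\omega)=\langle e,g_\omega\rangle$ is smooth on the box, and $\|F\|_{H^r}\le C_r\|e\|$ for every integer $r$. Let $\gamma=(d+1)/(2r)<1$. Sobolev interpolation and Young's inequality give
$$\|F\|_\infty^2\le C\|F\|_2^{2(1-\gamma)}\|F\|_{H^r}^{2\gamma}\le C\lambda^{-\gamma}\langle e,(A+\lambda)e\rangle.$$
This is (L1). Apply the second statement of Theorem 2 and let $r\to\infty$. □

## 6 Conclusions

We have strengthened the universal approximation theorem of LCI-ELM to an almost sure asymptotic formula. With $L$ nodes, the squared error is at most $(K/2+o(1))/L$ for arbitrary activations, and the factor $1/2$ is optimal. For nodes with leverage exponent $\gamma$, it is asymptotic to $\gamma K/(2L)$. For hard-limit and rectified power networks, this determines the rate and the constant in every dimension.

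Wu, Liu and Jiang asked how the two parameters of their block schedule should be chosen. In the setting of Theorem 2, these parameters have no effect on the leading term of the error.

Two cases remain open. For sigmoid and Gaussian nodes, we have shown that $n\|e_n\|^2$ tends to zero in logarithmic mean, but we have not found its exact order. For block sizes that do not eventually equal 1, we have proved convergence and the bound $O(1/n)$, but no exact constant.
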